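\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Pen}{\operatorname{Pen}}
\newcommand{\alg}{\textsf{ReCo-BiO}}

\title{Lower-Level Agnostic Bilevel Optimization with an Unknown Coupling:\\ When the Dimension Is Paid Only Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In lower-level (LL) agnostic bilevel optimization, the upper-level (UL) learner observes LL solutions but not the objective that they minimize. Existing methods treat the response as an arbitrary smooth map, and the best of them use order $d_u\epsilon^{-2}$ responses to reach gradient norm $\epsilon$ in UL dimension $d_u$. We ask whether it helps to know that the response minimizes \emph{something}. We propose \alg, which uses five responses per iteration and learns the coupling between the two levels by testing a symmetry that every minimizer obeys. If the coupling has full row rank and lies in a $p$-dimensional linear family, then $\cO(\epsilon^{-2}+p)$ responses suffice, with no model for the rest of the LL objective. The additive term $p$ cannot be improved. For LL objectives $h(y)-\langle Bx,y\rangle$ with both $h$ and the rank-$r$ matrix $B$ unknown, we determine the randomized response complexity up to constants whenever $r\gtrsim\log^2(1/\epsilon)$. It is $\Theta(d_u+\epsilon^{-2}+r\min\{r,\epsilon^{-2}\})$ if $r$ equals the LL dimension, and $\Theta(d_u+r\epsilon^{-2})$ otherwise. Thus the dimension is a one-time cost when the learner can act on every LL direction, and a single missing direction makes it multiplicative.
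\end{abstract}

\section{Introduction}

A bilevel problem evaluates an upper-level (UL) decision through the solution of a lower-level (LL) problem:
\begin{equation}\label{eq:blo}
\min_{x\in\R^{d_u}}\ \ell(x)\triangleq f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\R^{d_l}}g(x,y).
\end{equation}
Qiu, Khanduri and Liu~\cite{qkl} study the \emph{LL agnostic} version of Problem~(\ref{eq:blo}), in which the learner knows $f$ but sees the lower level only through approximate responses $\bar y(x)\approx y^*(x)$. Writing $J(x)$ for the Jacobian of $y^*$, the UL gradient is
\begin{equation}\label{eq:hyper}
\nabla\ell(x)=\nabla_xf(x,y^*(x))+J(x)^\top\nabla_yf(x,y^*(x)).
\end{equation}
A difference of two responses gives a product $Ju$, whereas Eq.~(\ref{eq:hyper}) calls for a product $J^\top v$. Their method \textsf{LeGo-BiO} therefore measures all of $J$ in each iteration, using $d_u+1$ responses. They attribute this cost to an intrinsic hardness of the setting, but give no lower bound.

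That method never uses the fact that $y^*(x)$ is a minimizer. This raises our question: \emph{does it help to know that the lower level is optimizing, if one does not know what it optimizes?} Some structure is necessary, since any map $Y$ is the response to $g=\frac12\|y-Y(x)\|^2$. We therefore write
\begin{equation}\label{eq:split}
g(x,y)=h(y)+c(x,y),\qquad B(x,y)\triangleq-\nabla^2_{yx}c(x,y)\in\R^{d_l\times d_u},
\end{equation}
and call $h$ the \emph{private cost} and $B$ the \emph{coupling}. We place no model on $h$, and assume only that $B$ belongs to a known family. The basic example is $c=-\langle Bx,y\rangle$ with a completely unknown matrix $B$. It describes an agent with unknown costs and unknown sensitivities to prices. It also describes a training routine that adds to a hidden loss an unknown quadratic pull toward an unknown linear image of $x$.

Minimizers obey the classical \emph{reciprocity} relation $B^\top J=J^\top B$~\cite{samuelson}. If $B$ is known and $Bu=v$, it gives $J^\top v=B^\top Ju$, so one difference of responses yields the UL gradient~\cite{domke}. An agnostic learner does not know $B$, and in general cannot identify it: for a quadratic $h$ with Hessian $H$, the responses reveal only $H^{-1}B$.

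We propose \alg~(\underline{Re}ciprocity-tested \underline{Co}upling for \underline{Bi}level \underline{O}ptimization), which does not need to identify $B$. Any full-row-rank candidate that satisfies reciprocity at the current point gives the correct gradient there. Moreover, two random probes test reciprocity for all candidates simultaneously. At a non-stationary point, an iteration therefore either decreases $\ell$ or is likely to refute its candidate, and the two costs add.

Our contributions are as follows.
\begin{itemize}[leftmargin=5mm]
\item For couplings of full row rank, \alg~finds an $\epsilon$-stationary point with $\cO(\epsilon^{-2}+p)$ responses if the family spans $p$ dimensions, and with $\cO(\epsilon^{-2}+\log|\F|)$ responses for any finite family $\F$. The constants do not depend on $d_u$ or $d_l$.
\item We show that the term $p$ is necessary until it reaches the cost $d_u\epsilon^{-2}$ of coordinate sweeps, for all $p\le d_u^2$.
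\item We determine the complexity of unknown bilinear couplings up to constants. For instance, let $d_u=d$, let $B$ have rank $d$, and let $\epsilon=1/d$. The complexity is $\Theta(d^2)$ if $d_l=d$ and $\Theta(d^3)$ if $d_l=d+1$. The second case proves the hardness suggested in~\cite{qkl}. The first improves the best previous bound by a factor of $d$.
\end{itemize}

\section{Related Work}

Three lines of research bear on our results.

\textbf{1) Response-based Bilevel Optimization:}
Maheshwari et al.~\cite{mah} apply a two-point estimator to $\ell$. Other methods keep the partial gradients of $f$ and estimate only $J$~\cite{sow,fp,bizol,qkl}. To our knowledge, the best previous bound for smooth nonconvex $\ell$ in the dimensions considered here is $\cO(d_u\epsilon^{-2})$, which finite differences and random directions already achieve~\cite{ns}. Roth, Ullman and Wu~\cite{ruw} do exploit the optimality of an unknown follower, for a known price coupling and a leader objective that is concave in the follower's action. Kusaka et al.~\cite{kusaka} estimate the follower's reward in reinforcement learning. In contrast, we allow an unknown coupling and a nonconvex $\ell$, and we never estimate $h$.

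\textbf{2) Adjoints from Forward Solves:}
Replacing $J^\top v$ by one perturbed solve is the idea of Domke~\cite{domke} and of equilibrium propagation~\cite{sb}. Other transposition symmetries are used in physical computing~\cite{phys}. These methods are given the symmetry, whereas \alg~must find one. Its test is a Freivalds-type check~\cite{freivalds}, and we count refutations by the halving~\cite{littlestone} and eluder-dimension~\cite{rvr} arguments. What is new is the use of reciprocity as the learning signal, together with the resulting complexity bounds.

\textbf{3) Lower Bounds for Stationary Points:}
Our lower bounds use the randomized zero-chain method of Carmon et al.~\cite{cdhs}. We need chains much longer than the dimension. The low-dimensional regime was studied in~\cite{bm}, and gradient descent has recently been shown to be optimal even in fixed dimension~\cite{seven,fixed}. Xia and Yuan~\cite{xy} study joint lower bounds in dimension and accuracy for scalar zeroth-order oracles. These works do not address a vector response that must minimize a bilinearly coupled objective. We give a self-contained chain that embeds into such a response, and we hide its directions inside $B$ so that they cancel from what the learner sees.

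\section{The \alg~Algorithm}

Let $\F$ be a family of candidate couplings $b(x,y)\in\R^{d_l\times d_u}$. Algorithm~\ref{alg} maintains the set $\V_t\subseteq\F$ of candidates that have passed every test so far. Fix a probe length $s>0$. Given the iterate $x_t$ and its response $y_t$, one further query yields
\[
\widehat J_t[u]\triangleq\frac{\|u\|}{s}\Big(\bar y\big(x_t+su/\|u\|\big)-y_t\Big)\approx J(x_t)u,\qquad \widehat J_t[0]\triangleq0 .
\]

\paragraph{Reciprocal pseudo-hypergradient.}
For a candidate $b_t$, put $B_t=b_t(x_t,y_t)$ and let $B_t^+$ be its pseudoinverse. The search direction is
\begin{equation}\label{eq:dir}
\mathbf d_t=\nabla_xf(x_t,y_t)+B_t^\top\widehat J_t\big[B_t^+\nabla_yf(x_t,y_t)\big].
\end{equation}
A wrong candidate can give an ascent direction, so a step is kept only if the observed UL value decreases enough.

\paragraph{Reciprocity test.}
For independent uniform unit vectors $w,w'\in\R^{d_u}$, define
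\begin{equation}\label{eq:test}
\rho_t(b)=\big\langle b(x_t,y_t)w,\widehat J_t[w']\big\rangle-\big\langle b(x_t,y_t)w',\widehat J_t[w]\big\rangle .
\end{equation}
The same two responses determine $\rho_t(b)$ for every $b$, and $\rho_t$ nearly vanishes at the true coupling. An iteration uses at most five responses in total.

\begin{algorithm}[h]
\caption{The \alg~algorithm.}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} family $\F$, accuracy $\epsilon$, smoothness $L$, probe length $s$, tolerance $\eta$, horizon $T$
\State Set $x_0=0$ and $\V_0=\F$
\For{$t=0,\dots,T-1$}
\State Query $y_t=\bar y(x_t)$, then select $b_t\in\V_t$
\State Compute $\mathbf d_t$ by Eq.~(\ref{eq:dir}), set $x^+=x_t-\mathbf d_t/L$, and query $y^+=\bar y(x^+)$
\State Set $x_{t+1}=x^+$ if $f(x^+,y^+)\le f(x_t,y_t)-\epsilon^2/(4L)$, and $x_{t+1}=x_t$ otherwise
\State Draw fresh $w,w'$ and set $\V_{t+1}=\{b\in\V_t:|\rho_t(b)|\le\eta\}$ using Eq.~(\ref{eq:test})
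\EndFor
\State \textbf{Output:} $x_t$ for a uniformly random $t\in\{0,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Performance Analysis}

\subsection{Assumptions}

Norms are Euclidean or operator norms. A single constant $\kappa\ge1$ bounds all regularity parameters.

\begin{assumption}[Objectives]\label{a:obj}
\textit{1)} $\nabla f$ is $\kappa$-Lipschitz and $\|\nabla_yf\|\le\kappa$.
\textit{2)} In Eq.~(\ref{eq:split}), $c$ is $C^2$ and $h:\R^{d_l}\to\R\cup\{+\infty\}$ is proper. The minimizer $y^*(x)$ exists, is unique and is differentiable in $x$. Its Jacobian is $\kappa$-Lipschitz, with $\|J\|\le\kappa$.
\textit{3)} $\nabla\ell$ is $L$-Lipschitz with $0<L\le\kappa$, and $\ell(0)-\inf\ell\le\Delta$.
\end{assumption}

The private cost may be nonconvex or nonsmooth, as long as the response is regular.

\begin{assumption}[LL Approximation]\label{a:oracle}
Each query $x$ returns $\bar y(x)$ with $\|\bar y(x)-y^*(x)\|\le\delta$, where $\delta\le s^2$. The error may depend arbitrarily on the past.
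\end{assumption}

\begin{assumption}[Coupling Family]\label{a:fam}
\textit{1)} For every $b\in\F$ and every $(x,y)$, the matrix $b(x,y)$ has rank $d_l$, with singular values in $[1/\kappa,\kappa]$.
\textit{2)} Some $b^*\in\F$ satisfies $\|b^*(x,y)-B(x,y^*(x))\|\le s$ whenever $\|y-y^*(x)\|\le\delta$.
\end{assumption}

Part 1 says that the learner can exert a force in every LL direction, and it requires $d_l\le d_u$. With exact responses, part 2 holds whenever $B\in\F$.

\begin{definition}[Response Complexity]
A point $x$ is $\epsilon$-stationary if $\|\nabla\ell(x)\|\le\epsilon$. The response complexity of a class of problems is the least $Q$ such that some randomized algorithm, knowing $f$ completely and making at most $Q$ response queries, outputs an $\epsilon$-stationary point with probability at least $2/3$ on every problem in the class.
\end{definition}

The criterion in~\cite{qkl} uses the squared norm, so its $\epsilon$ is our $\epsilon^2$.

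\subsection{Main Complexity Results}

We begin with the guarantee for Algorithm~\ref{alg}.

\begin{theorem}[General Couplings]\label{t:up}
Let Assumptions~\ref{a:obj}--\ref{a:fam} hold. For $\epsilon\in(0,1]$, put $\tau=\epsilon/(128\kappa^2d_u)$ and $\eta=8\kappa^2s$. Let $N_\epsilon$ be the number of $t<T$ with $\|\nabla\ell(x_t)\|>\epsilon$.
\begin{enumerate}[label=\textit{\arabic*)},leftmargin=7mm]
\item If the linear span of $\F$ has dimension at most $p$ and $s\le\tau^2/(128\kappa^4p^2)$, then for any selection rule,
\[\E N_\epsilon\le 8L\Delta\epsilon^{-2}+4p.\]
\item If $\F$ is finite, $b_t$ is drawn uniformly from $\V_t$, and $s\le\tau/(8\kappa^2)$, then
\[\E N_\epsilon\le 8L\Delta\epsilon^{-2}+2\ln|\F|.\]
\end{enumerate}
If $T$ is at least three times the respective bound, the output is $\epsilon$-stationary with probability at least $2/3$.
\end{theorem}

Appendix~\ref{ap:up} contains the proof. The dimensions and the conditioning of the coupling affect only the required precision of the responses. Part 2 also covers families that depend nonlinearly on $p$ bounded parameters. If the dependence on the parameters and on $y$ is uniformly Lipschitz, a net gives $\cO(\epsilon^{-2}+p\log(d_u/\epsilon))$ responses.

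In the remaining results, $\kappa_0,C_0,\epsilon_0$ are universal positive constants. We fix $\kappa\ge\kappa_0$, take $L=\Delta=\kappa$ and $\epsilon\le\epsilon_0$, and let the responses be exact. Implied constants depend only on $\kappa$.

\begin{theorem}[One Response per Coupling Parameter]\label{t:p}
Let $d_u=d_l=d\ge C_0\log^2(1/\epsilon)$ and $1\le p\le d^2$. For a family $\F$ that satisfies Assumption~\ref{a:fam}(1) and spans at most $p$ dimensions, consider the problems satisfying Assumption~\ref{a:obj} with $B\in\F$. The largest response complexity over all such families is
\[
\Theta\big(\epsilon^{-2}+\min\{p,\ d\epsilon^{-2}\}\big).
\]
\end{theorem}

We next consider bilinear couplings of any rank, with no further information about the matrix.

\begin{theorem}[Unknown Bilinear Coupling]\label{t:bil}
Consider the problems satisfying Assumption~\ref{a:obj} with $g(x,y)=h(y)-\langle Bx,y\rangle$. Here $h$ is an unknown $C^2$ function with $\kappa^{-1}I\preceq\nabla^2h\preceq\kappa I$, and $B$ is an unknown matrix of rank $r$ with nonzero singular values in $[1/\kappa,\kappa]$. If $r\ge C_0\log^2(1/\epsilon)$, the response complexity is
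\[
\begin{cases}
\Theta\big(d_u+\epsilon^{-2}+r\min\{r,\epsilon^{-2}\}\big)&\text{if }r=d_l,\\[2pt]
\Theta\big(d_u+r\epsilon^{-2}\big)&\text{if }r<d_l .
\end{cases}
\]
The upper bounds hold for every $r\ge1$ and tolerate response errors $\delta\le c_\kappa\epsilon^4d_u^{-13}$, for some $c_\kappa>0$. When $r<d_l$, the bound $\Omega(r\epsilon^{-2})$ holds even if $B$ is known.
\end{theorem}

For $r=d_l$ and $\epsilon^{-2}\ge d_u+d_l^2$, the agnostic learner thus needs only as many responses, up to a constant, as gradient descent needs exact gradients. Selecting $b_t$ in this case is a semidefinite feasibility problem. Our last result shows that the saving comes from the lower level being a minimizer.

\begin{corollary}[Equilibria Instead of Minimizers]\label{c:eq}
Let $d_u=d_l=d\ge C_0\log^2(1/\epsilon)$. Suppose that $y^*(x)$ instead solves $\mathcal A(y)=x$ for an unknown map with $\|\nabla\mathcal A-I\|\le1/4$, under the same regularity of $f$, $y^*$ and $\ell$. Then the response complexity is $\Theta(d\epsilon^{-2})$. If $\mathcal A$ is known to be a gradient, it is $\cO(\epsilon^{-2})$.
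\end{corollary}

Theorems~\ref{t:p} and~\ref{t:bil} and Corollary~\ref{c:eq} are proved in Appendix~\ref{ap:low}.

\section{Conclusion}

An LL agnostic learner can profit from the optimality of the responses without learning the objective behind them. When the coupling has full row rank, each unknown linear coupling parameter costs a constant number of responses over the whole run, and the private cost needs no model. For bilinear couplings our bounds are tight, and they show that one LL direction outside the range of the coupling removes this advantage.

\appendix

\section{Discussion}

Our results count responses, and we report no experiments. For a general family, maintaining $\V_t$ may be computationally expensive. We also require much smaller response errors than~\cite{qkl}, although we do not require $\bar y$ to be smooth or repeatable. The required precision is inverse polynomial, so a linearly convergent LL solver reaches it in logarithmically many steps. Responses with constant stochastic noise are not covered, and we do not claim that the bounds are tight when $r\ll\log^2(1/\epsilon)$.

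\section{Supporting Lemmas}

Throughout the appendices, $C$ and $c_0$ denote positive universal constants whose values may change between occurrences.

\begin{lemma}[Reciprocity, classical]\label{l:rec}
Under Assumption~\ref{a:obj}, the matrix $B(x,y^*(x))^\top J(x)$ is symmetric.
\end{lemma}
\begin{proof}
Let $g^*(x)=g(x,y^*(x))$. Optimality at $x$ and at $x'$ gives
\[
c(x',y^*(x'))-c(x,y^*(x'))\le g^*(x')-g^*(x)\le c(x',y^*(x))-c(x,y^*(x)).
\]
Since $y^*$ is continuous, $\nabla g^*(x)=\nabla_xc(x,y^*(x))$. This map is $C^1$, so its Jacobian $\nabla^2_{xx}c-B^\top J$ is symmetric.
\end{proof}

\begin{lemma}\label{l:anti}
For $E\in\R^{d\times d}$ and independent uniform unit vectors $w,w'$, we have $|w^\top Ew'|\ge\|E\|/(16d)$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
For any unit vector $e$, we have $\Pr(|\langle w,e\rangle|<1/(4\sqrt d))\le1/4$. This is immediate for $d\le2$, and for $d\ge3$ the density of $\langle w,e\rangle$ is at most $\sqrt{d/(2\pi)}$. Apply the bound to $w'$ and a top right singular vector of $E$, and then to $w$ and the direction of $Ew'$. Both inner products are at least $1/(4\sqrt d)$ in absolute value with probability at least $9/16$.
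\end{proof}

\begin{lemma}\label{l:det}
Let $0<\eta\le Z$ and $4pZ\eta\le\tau^2$. There are no vectors $\theta_k,\zeta_k\in\R^p$, $1\le k\le2p$, such that $\|\theta_k\|\le1$, $\|\zeta_k\|\le Z$, $|\langle\zeta_k,\theta_k\rangle|>\tau$, and $|\langle\zeta_j,\theta_k\rangle|\le\eta$ for all $j<k$.
\end{lemma}
\begin{proof}
Suppose they exist, and let $\Sigma_k=I+\eta^{-2}\sum_{j\le k}\zeta_j\zeta_j^\top$. Then $\theta_k^\top\Sigma_{k-1}\theta_k\le2p$, so Cauchy--Schwarz gives $\zeta_k^\top\Sigma_{k-1}^{-1}\zeta_k>\tau^2/(2p)$. Hence
\[
\Big(\frac{\tau^2}{2p\eta^2}\Big)^{2p}\stackrel{(a)}{<}\det\Sigma_{2p}\stackrel{(b)}{\le}\Big(1+\frac{2Z^2}{\eta^2}\Big)^p\le\Big(\frac{2Z}{\eta}\Big)^{2p},
\]
where (a) uses $\det\Sigma_k=(1+\eta^{-2}\zeta_k^\top\Sigma_{k-1}^{-1}\zeta_k)\det\Sigma_{k-1}$, and (b) is the AM--GM inequality for the eigenvalues. Thus $\tau^2<4pZ\eta$, a contradiction.
\end{proof}

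\begin{lemma}\label{l:sphere}
Let $a$ be a uniform unit vector in $\R^n$, and let $k\le n/256$. Suppose that each of $\xi_1,\dots,\xi_k$ is a function of the preceding products $\langle a,\xi_j\rangle$ and of randomness independent of $a$. With probability at least $1-2e^{-c_0n}$, the projection of $a$ onto their span has norm less than $1/8$.
\end{lemma}
\begin{proof}
By Gram--Schmidt, adding directions if necessary, we may take the $\xi_j$ orthonormal. Given the first $j$ products, the component of $a$ orthogonal to $\xi_1,\dots,\xi_j$ is uniform on a sphere whose radius they determine. The $k$ products therefore have the law of the first $k$ coordinates of $a$. The norm of these coordinates is a $1$-Lipschitz function of $a$ with mean at most $\sqrt{k/n}\le1/16$. A $1$-Lipschitz function on the sphere exceeds its mean by $u$ with probability at most $2e^{-c_0nu^2}$~\cite[Ch.~5]{ver}. Take $u=1/16$.
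\end{proof}

\section{Theoretical Analysis of the Upper Bounds}\label{ap:up}

Both parts of Theorem~\ref{t:up} have $s\le\tau/(8\kappa^2)$. Consequently,
\begin{equation}\label{eq:small}
\eta\le\tau,\qquad 5\kappa^4s\le\epsilon/4,\qquad 2\kappa\delta\le\epsilon^2/(8L).
\end{equation}
Taylor's theorem and $\delta\le s^2$ give
\begin{equation}\label{eq:fd}
\|\widehat J_t[u]-J(x_t)u\|\le(\kappa s/2+2\delta/s)\|u\|\le3\kappa s\|u\|.
\end{equation}
Define the defect $E_t(b)=b(x_t,y_t)^\top J(x_t)-J(x_t)^\top b(x_t,y_t)$. Call $b$ \emph{accurate at time $t$} if $\|E_t(b)\|\le\epsilon/(4\kappa^2)$.

\subsection{Descent in the Upper-Level Objective}

\begin{lemma}\label{l:descent}
At most $8L\Delta\epsilon^{-2}$ iterations have both an accurate $b_t$ and $\|\nabla\ell(x_t)\|>\epsilon$.
\end{lemma}
\begin{proof}
Consider such an iteration. Let $v=\nabla_yf(x_t,y_t)$ and $u=B_t^+v$. By Assumption~\ref{a:fam}, $B_tu=v$ and $\|u\|\le\kappa^2$. Hence $B_t^\top J(x_t)u=J(x_t)^\top v+E_t(b_t)u$, and
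\[
\|\mathbf d_t-\nabla\ell(x_t)\|\stackrel{(a)}{\le}\kappa^2\|E_t(b_t)\|+3\kappa^4s+2\kappa^2\delta\stackrel{(b)}{\le}\epsilon/2,
\]
where (a) uses Eq.~(\ref{eq:fd}) and the smoothness of $f$, and (b) uses Eq.~(\ref{eq:small}). The smoothness of $\ell$ now gives
\[
\ell(x^+)\le\ell(x_t)-\frac{\|\nabla\ell(x_t)\|^2-\|\mathbf d_t-\nabla\ell(x_t)\|^2}{2L}\le\ell(x_t)-\frac{3\epsilon^2}{8L}.
\]
Each observed value of $f$ is within $\kappa\delta$ of the corresponding value of $\ell$, so the step is accepted by Eq.~(\ref{eq:small}). For the same reason, every accepted step decreases $\ell$ by at least $\epsilon^2/(8L)$, whatever candidate produced it. Thus at most $8L\Delta\epsilon^{-2}$ steps are accepted.
\end{proof}

\subsection{Shrinkage of the Candidate Set}

\begin{lemma}\label{l:test}
The candidate $b^*$ is never removed. If $b$ is inaccurate at time $t$, then $|\rho_t(b)|>\tau\ge\eta$ with probability at least $1/2$, conditionally on everything before the draw of $w,w'$.
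\end{lemma}
\begin{proof}
By Eq.~(\ref{eq:fd}), $|\rho_t(b)-w^\top E_t(b)w'|\le6\kappa^2s$ for all $b\in\F$. Lemma~\ref{l:rec} and Assumption~\ref{a:fam} give $\|E_t(b^*)\|\le2\kappa s$, so $|\rho_t(b^*)|\le\eta$. For inaccurate $b$, Lemma~\ref{l:anti} gives $|w^\top E_t(b)w'|>2\tau$ with probability at least $1/2$. On that event, $|\rho_t(b)|>2\tau-\eta\ge\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:up}}

Let $N'$ count the iterations in which $b_t$ is inaccurate. By Lemma~\ref{l:descent}, $N_\epsilon\le8L\Delta\epsilon^{-2}+N'$.

\textit{Part 1.} We may assume that the span of $\F$ has dimension exactly $p$. Give it the norm $\|b\|_\infty=\sup_{x,y}\|b(x,y)\|$. By Eq.~(\ref{eq:fd}), the linear functional $\rho_t$ has norm at most $4\kappa$. Take an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one. Let $\theta(b)$ be the coordinate vector of $b$ divided by $\kappa\sqrt p$. Then $\|\theta(b)\|\le1$ on $\F$, and $\rho_t(b)=\langle\zeta_t,\theta(b)\rangle$ with $\|\zeta_t\|\le Z\triangleq4\kappa^2p$.

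The condition on $s$ says that $4pZ\eta\le\tau^2$. Since $b_t$ has passed all earlier tests, Lemma~\ref{l:det} shows that $|\rho_t(b_t)|>\tau$ occurs fewer than $2p$ times. By Lemma~\ref{l:test}, the expected number of occurrences is at least $\E N'/2$. Hence $\E N'\le4p$.

\textit{Part 2.} Let $\pi_t$ be the fraction of $\V_t$ that is inaccurate at time $t$, so that $\E N'=\sum_t\E\pi_t$. By Lemma~\ref{l:test},
\[
\E\ln\frac{|\V_t|}{|\V_{t+1}|}\ge\E\Big[1-\frac{|\V_{t+1}|}{|\V_t|}\Big]\ge\frac{\E\pi_t}{2}.
\]
Summing over $t$ and using $b^*\in\V_T$ gives $\E N'\le2\ln|\F|$.

In both cases, the output fails to be $\epsilon$-stationary with probability $\E N_\epsilon/T$. \qed

\subsection{Upper Bounds for Bilinear Couplings}

\begin{lemma}\label{l:bilup}
For the class in Theorem~\ref{t:bil}, with any $r\ge1$ and $\delta\le c_\kappa\epsilon^4d_u^{-13}$, it suffices to use $\cO(d_u+r\epsilon^{-2})$ responses. If $r=d_l$, then $\cO(d_u+\epsilon^{-2}+r^2)$ responses also suffice.
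\end{lemma}
\begin{proof}
Here $J(x)=H(x)^{-1}B$, where $H(x)=\nabla^2h(y^*(x))$. Let $s$ be the largest probe length allowed by Theorem~\ref{t:up}(1) for $p=r(r+1)/2$, with $\kappa'=2\kappa^3$ in place of $\kappa$. Put $\gamma=s/\kappa$ and $s_0=\gamma/(3\kappa\sqrt{d_u})$. Since $r\le d_u$, a small enough $c_\kappa$ ensures $\delta\le s_0^2$. By Eq.~(\ref{eq:fd}), one coordinate sweep at $0$ with probe length $s_0$ uses $d_u+1$ responses and gives a matrix $\widetilde J$ with $\|\widetilde J-J(0)\|\le\gamma$.

Let $\Pi$ project onto the top $r$ right singular vectors of $\widetilde J$. Since $J(0)$ has rank $r$, we have $\|\widetilde J(I-\Pi)\|\le\gamma$. The identity $J(x)=H(x)^{-1}H(0)J(0)$ then gives $\|J(x)(I-\Pi)\|\le2\kappa^2\gamma$ for every $x$. Probing these $r$ directions with length $s_0$ therefore determines $J(x)$ to within $3\kappa^2\gamma$, and $\nabla\ell(x)$ to within $3\kappa^3\gamma+2\kappa^2\delta\le\epsilon/4$. Run gradient descent with these estimates and step size $1/L$, and stop when an estimate has norm at most $3\epsilon/4$. Each earlier step decreases $\ell$ by at least $3\epsilon^2/(32L)$. This proves the first bound.

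If $r=d_l$, take the family of constant matrices
\[
\F=\{H\widetilde J:\ H=H^\top,\ \kappa^{-1}I\preceq H\preceq\kappa I\}.
\]
It spans at most $p$ dimensions. The singular values of $J(0)$ lie in $[\kappa^{-2},\kappa]$ and $\gamma\le\kappa^{-2}/2$, so those of every candidate lie in $[1/\kappa',\kappa']$. Moreover, $\|H(0)\widetilde J-B\|\le\kappa\gamma=s$. Theorem~\ref{t:up}(1) gives the second bound. Each test adds two linear inequalities on $H$, so selection is a semidefinite feasibility problem.
\end{proof}

The same gradient descent argument, probing all coordinates, gives $\cO(d_u\epsilon^{-2})$ responses without any structure on the lower level.

\section{Theoretical Analysis of the Lower Bounds}\label{ap:low}

We first build a function whose stationary points can be reached only by finding about $2^K$ random unit vectors, called keys, in a fixed order. We then embed it into two LL problems.

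\subsection{A Chain of Hidden Keys}

Fix integers $K\ge1$ and $m\ge C_1K^2$, where $C_1$ is a large universal constant. Consider the complete binary tree with root $\varnothing$, height $K$ and $N=2^{K+1}-1$ nodes. Leaves have height $0$, and $\nu0,\nu1$ are the left and right children of $\nu$. Let $\prec$ be the post-order: left subtree, then right subtree, then the node. The root comes last.

The variable $z$ consists of blocks. The root has its own block. At each height below $K$, all left children share one block and all right children share another. Write $z_\nu$ for the block used by $\nu$. The two leaf blocks have dimension $m$ and the others have dimension $\lfloor m/K\rfloor$, so $\dim z\le4m$. Each node has an independent uniform unit vector $a_\nu$ in its block.

Fix smooth nondecreasing functions $P:\R\to[0,1]$ and $S,\phi:\R\to[0,16]$, with compactly supported derivatives, such that
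\begin{itemize}[leftmargin=5mm,itemsep=0pt]
\item $P=0$ on $(-\infty,2]$ and $P=1$ on $[3,\infty)$;
\item $S=0$ on $(-\infty,1]$ and $S'\ge1$ on $[2,3]$;
\item $\phi'\ge1$ on $[-7,7]$.
\end{itemize}
Fix also a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,7]$ and $0$ on $[8,\infty)$. Let $R_i=(3/2)^i$, $D_0=16$ and $D_i=2D_{i-1}+48R_i$, so that $D_i\le160\cdot2^i$. For a node $\nu$ of height $i$, define
\[
\lambda_\nu=\langle a_\nu,z_\nu\rangle/R_i,\qquad\omega_\nu=\chi(\|z_\nu\|/R_i)\,\langle a_\nu,z_\nu\rangle/R_i,\qquad P_\nu=P(\omega_\nu),\qquad S_\nu=S(\omega_\nu).
\]
Set $U_\nu=\phi(\lambda_\nu)$ at the leaves, and recursively
\begin{equation}\label{eq:G}
G_\nu=(1-P_\nu)U_\nu+D_iP_\nu+R_iS_\nu,\qquad U_\nu=G_{\nu0}+P_{\nu0}G_{\nu1}+R_iP_{\nu1}\phi(\lambda_\nu).
\end{equation}
Let $G=G_\varnothing$. By induction, $0\le U_\nu\le D_i$ and $0\le G_\nu\le D_i+16R_i$. The term $\phi(\lambda_\nu)$ points toward the key $a_\nu$. Once $P_\nu=1$, the function $G_\nu$ no longer depends on the lower blocks, which can then be reused.

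To unroll Eq.~(\ref{eq:G}), define weights by $W_\varnothing=1$, $\overline W_\nu=W_\nu(1-P_\nu)$, $W_{\nu0}=\overline W_\nu$ and $W_{\nu1}=\overline W_\nu P_{\nu0}$. Then $G=\sum_{i=0}^KG^{[i]}$, where
\begin{equation}\label{eq:levels}
G^{[i]}=\sum_{\nu\text{ of height }i}\Big(W_\nu(D_iP_\nu+R_iS_\nu)+R_i\overline W_\nu P_{\nu1}\phi(\lambda_\nu)\Big)
\end{equation}
and the factor $P_{\nu1}$ is omitted at the leaves.

We also use a \emph{masked variant}. Choose a set $\mathcal M$ of $q\le\min\{m,2^{K-1}\}$ left leaves, introduce variables $z'\in\R^m$ and $u\in\R^{\mathcal M}$, and redefine
\begin{equation}\label{eq:mask}
\lambda_\nu=\langle a_\nu,z'\rangle+8u_\nu\qquad(\nu\in\mathcal M).
\end{equation}
All $\omega_\nu$ are unchanged. Write $z_{\rm left}$ for the left leaf block. The two variants agree when $u=0$ and $z'=z_{\rm left}$.

\begin{lemma}\label{l:smooth}
In both variants, $\|\nabla^kG^{[i]}\|\le C2^iR_i^{-k}$ for $0\le k\le3$. The gradient of $G$ in a block of height $i$ has norm at most $CR_i$, and its gradient in $(z',u)$ has norm at most $C$.
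\end{lemma}
\begin{proof}
Fix $i$ and a point, and put $[F]=\sum_{k=0}^3R_i^k\|\nabla^kF\|/k!$ at that point. The Leibniz rule gives $[FF']\le[F][F']$. The first three derivatives of $\xi\mapsto\chi(\|\xi\|)\xi$ are bounded independently of the dimension. Hence a node $\mu$ of height $j\ge i$ satisfies
\[
[P_\mu]\le P_\mu+CR_i/R_j,\qquad[1-P_\mu]\le1-P_\mu+CR_i/R_j .
\]
If the children of $\nu$ have height $j\ge i$, it follows that
\[
[\overline W_{\nu0}]+[\overline W_{\nu1}]\le[\overline W_\nu]\big([1-P_{\nu0}]+[P_{\nu0}][1-P_{\nu1}]\big)\le[\overline W_\nu](1+CR_i/R_j).
\]
Since $\sum_{j\ge i}R_i/R_j\le3$, the sum of $[\overline W_\nu]$ over any height $j\ge i$ is at most $C$. The same then holds for the sum of $[W_\nu]$ over height $i$. The factors $P_\nu,S_\nu,P_{\nu1},\phi(\lambda_\nu)$ in Eq.~(\ref{eq:levels}) all have $[\,\cdot\,]\le C$. Thus $[G^{[i]}]\le C2^i$, which is the first claim.

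A block of height $i$ appears in $G^{[j]}$ only for $j\le i+1$, and $\sum_{j\le i+1}(4/3)^j\le CR_i$. The variables $(z',u)$ appear only in $G^{[0]}$.
\end{proof}

For a large universal constant $\Lambda$, let $\Pen(z)$ be the sum over all blocks of $\frac\Lambda2(\|\text{block}\|-6R_i)_+^2$, where $i$ is the height of the block. It is independent of the keys, and its gradient is $\Lambda$-Lipschitz. Put $\Phi=\Pen-G$, using the unmasked $G$.

\begin{lemma}\label{l:large}
If $\omega_\varnothing<2$ at $z$, then $\|\nabla\Phi(z)\|\ge1/2$.
\end{lemma}
\begin{proof}
If a block of height $i$ has norm at least $7R_i$, then by Lemma~\ref{l:smooth} the gradient of $\Phi$ in that block has norm at least $(\Lambda-C)R_i\ge1$. We may therefore assume that $\omega_\nu=\lambda_\nu\in(-7,7)$ near $z$ for every $\nu$.

We descend from the root while maintaining the following property. The current node $\nu$ has $\omega_\nu\le3$, and near $z$,
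\[
G=G_\nu+XP_\nu+X',
\]
where $X\ge0$ does not depend on $z_\nu$, and $X'$ depends neither on $z_\nu$ nor on blocks of smaller height. At the root, $X=X'=0$. At a node of height $i$, the property gives $\nabla_{z_\nu}G=\beta a_\nu$ with
\[
\beta=S'(\omega_\nu)+P'(\omega_\nu)\frac{D_i-U_\nu+X}{R_i}+(1-P_\nu)P_{\nu1}\phi'(\lambda_\nu),
\]
again omitting $P_{\nu1}$ at a leaf. All three terms are nonnegative.

If $\omega_\nu\in[2,3]$, the first term gives $\beta\ge1$, and we stop. Otherwise $P_\nu=0$ near $z$, and there are three cases.
\begin{itemize}[leftmargin=5mm,itemsep=0pt]
\item If $\nu$ is a leaf or $\omega_{\nu1}>3$, the last term gives $\beta\ge1$, and we stop.
\item If $\omega_{\nu1}\le3$ and $\omega_{\nu0}\le3$, we move to $\nu0$ with $X=G_{\nu1}$.
\item If $\omega_{\nu1}\le3<\omega_{\nu0}$, then $P_{\nu0}=1$ near $z$, so $G_{\nu0}$ depends only on $z_{\nu0}$ there. We move to $\nu1$ with $X=R_i\phi(\lambda_\nu)$.
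\end{itemize}
By Eq.~(\ref{eq:G}), both moves preserve the property. We thus reach a node with $\beta\ge1$ and $\omega_\nu\le3$.

If $\|z_\nu\|\le6R_i$, then $\|\nabla_{z_\nu}\Phi\|=\beta$. Otherwise $\nabla_{z_\nu}\Phi=\gamma e-\beta a_\nu$, where $\gamma\ge0$, $e=z_\nu/\|z_\nu\|$ and $\langle a_\nu,e\rangle\le1/2$. Its squared norm is at least $\gamma^2-\beta\gamma+\beta^2\ge3/4$.
\end{proof}

\subsection{The Cost of Finding the Keys}

To \emph{truncate at $\nu$} means to replace $P_\mu$ and $S_\mu$ by zero for all $\mu\succeq\nu$. In both variants, truncation has two properties.
\begin{enumerate}[label=(T\arabic*),leftmargin=11mm,itemsep=0pt]
\item If $\omega_\mu<1$ at a point for all $\mu\succeq\nu$, then each $G^{[i]}$ equals its truncation near that point.
\item The truncation of $G^{[i]}$ involves no key after $a_\nu$, and it involves $a_\nu$ only through $\lambda_\nu$.
\end{enumerate}
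Property (T1) follows from the definitions of $P$ and $S$. For (T2), let $\mu\succ\nu$, and let $\mu^-\succeq\nu$ be the immediate predecessor of $\mu$. The coefficient of $\phi(\lambda_\mu)$ in Eq.~(\ref{eq:levels}) contains the factor $P_{\mu^-}$. Indeed, if $\mu$ is not a leaf, then $\mu^-=\mu1$. If $\mu$ is a leaf, it has the form $\alpha10\cdots0$. Then $\mu^-=\alpha0$, and $W_\mu$ contains the factor $P_{\alpha0}$.

\begin{lemma}\label{l:keys}
Let $\mathcal E$ be a set of leaves. Let $Y$ and $(Y_\nu)_\nu$ be oracles depending on the keys, such that:
\begin{enumerate}[label=(\alph*),leftmargin=8mm,itemsep=0pt]
\item $Y=Y_\nu$ at each point where $\omega_\mu<1$ for all $\mu\succeq\nu$;
\item $Y_\nu$ does not depend on the keys after $a_\nu$;
\item for $\nu\in\mathcal E$, the answer of $Y_\nu$ depends on $a_\nu$ only through the value of $\lambda_\nu$ at the query.
\end{enumerate}
An algorithm making fewer than $\max\{N,|\mathcal E|\lfloor m/512\rfloor\}$ queries to $Y$ outputs a point with $\omega_\varnothing\ge1$ with probability at most $1/10$.
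\end{lemma}
\begin{proof}
Treat the output as one more query. Simulate the algorithm in phases, one for each node in the order $\prec$. Phase $\nu$ is answered by $Y_\nu$. It lasts $\lfloor m/512\rfloor$ queries if $\nu\in\mathcal E$, and one query otherwise. This schedule covers all queries and has length at most $Nm$.

We claim that, with probability at least $9/10$, every query of every phase $\nu$ has $\omega_\mu<1$ for all $\mu\succeq\nu$. At a query, $\omega_\mu=\langle a_\mu,\xi\rangle$ for a vector $\xi$ determined by the query, with $\|\xi\|\le8$.

If $\mu\succ\nu$, or if $\mu=\nu\notin\mathcal E$, the query is independent of $a_\mu$ by (b). Lemma~\ref{l:sphere} then applies with $k=1$. If $\mu=\nu\in\mathcal E$, condition on the other keys. After each query of the phase, reveal the two inner products with $a_\nu$ that determine $\lambda_\nu$ and $\omega_\nu$. By (c), they determine the answer. There are at most $m/256$ of them, so Lemma~\ref{l:sphere} applies to the whole phase.

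By a union bound, the claim fails with probability at most $4N^2m\,e^{-c_0\lfloor m/K\rfloor}$. This is at most $1/10$ for large $C_1$, because $m/K\ge\max\{C_1K,\sqrt{C_1m}\}$. When the claim holds, (a) shows by induction that the simulated and true runs coincide. Since the root is last, the output has $\omega_\varnothing<1$.
\end{proof}

\subsection{Embedding the Chain into a Lower-Level Problem}

Let $\sigma=8\epsilon$ and $K=\lfloor\log_2\sigma^{-2}\rfloor$. For either variant, add a scalar first coordinate $t$ and define
\[
\Psi=\sum_{i=0}^KR_i\sin(t/R_i)\,G^{[i]},\qquad\psi(\xi)=\sigma^3\Psi(\xi/\sigma).
\]
At $t=0$ we have $\Psi=0$, $\partial_t\Psi=G$ and $\partial_t^2\Psi=0$. Lemma~\ref{l:smooth} and the Leibniz rule give $\|\nabla^k\Psi\|\le C\sum_i2^iR_i^{1-k}$ for $k=1,2,3$. Since $\sigma\le2^{-K/2}$ and $4/3<\sqrt2$, for $\epsilon\le\epsilon_0$ we obtain
\begin{equation}\label{eq:psi}
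\|\nabla\psi\|\le C\sigma^22^K\le C,\qquad\|\nabla^2\psi\|\le C\sigma(4/3)^K\le\tfrac14,\qquad\|\nabla^3\psi\|\le C\sum_i(8/9)^i\le C.
\end{equation}
In both constructions below, $h$ is the convex conjugate of a smooth strongly convex function $\varphi$. The minimizer of $h(y)-\langle Bx,y\rangle$ is then $y^*(x)=\nabla\varphi(Bx)$.

\begin{lemma}[One Missing Direction]\label{l:under}
There is a distribution over problems in the class of Theorem~\ref{t:bil}, with fixed $f$ and $B$, $d_u=r\le4m$ and $d_l=r+1$, on which every algorithm needs $\Omega(m\epsilon^{-2})$ responses to succeed with probability $2/3$.
\end{lemma}
\begin{proof}
Use the unmasked variant. Take $\varphi(\xi)=\frac12\|\xi\|^2+\psi(\xi)$, $Bx=(0,x)$ and $f(x,y)=\sigma^2\Pen(x/\sigma)-y_1$. Then
\[
y^*(x)=\big(\sigma^2G(x/\sigma),\ x\big),\qquad\ell(x)=\sigma^2\Phi(x/\sigma).
\]
By Eq.~(\ref{eq:psi}), all regularity constants are universal. The initial gap is also bounded by a universal constant, because $\Pen\ge0$ and $\Pen(0)=0$.

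Define $Y_\nu$ by truncating $G$ at $\nu$ in the response. By (T1) and (T2), Lemma~\ref{l:keys} applies in the variable $x/\sigma$, with $\mathcal E$ the set of all $2^K$ leaves. After fewer than $2^K\lfloor m/512\rfloor$ queries, the output has $\omega_\varnothing<1$ with probability at least $9/10$. Lemma~\ref{l:large} then gives $\|\nabla\ell\|\ge\sigma/2>\epsilon$.
\end{proof}

When $B$ is invertible, the response contains the whole gradient of $\psi$, which would normally reveal a key in one query. The next construction prevents this for the masked keys by placing them inside $B$.

\begin{lemma}[Invertible Coupling]\label{l:full}
Let $0\le q\le\min\{m,2^{K-1}\}$. There is a distribution over problems in the class of Theorem~\ref{t:bil}, with fixed $f$ and $d_u=d_l=r\le7m$, on which every algorithm needs $\Omega(\epsilon^{-2}+mq)$ responses to succeed with probability $2/3$. All its couplings lie in a fixed linear space of dimension $mq+1$.
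\end{lemma}
\begin{proof}
\textit{The LL problem.} Use the masked variant, with coordinates $x=(t,z,z',u)$. Let $A\in\R^{m\times q}$ have columns $(a_\nu)_{\nu\in\mathcal M}$, and set
\[
B=I_{(t,z)}\oplus\begin{pmatrix}I&A/8\\A^\top/8&I\end{pmatrix},\qquad\varphi(\xi)=\tfrac12\xi^\top B^{-1}\xi+\psi(B^{-1}\xi).
\]
These matrices $B$ span at most $mq+1$ dimensions. The matrix $A$ is a standard Gaussian matrix with normalized columns. Except with probability $Cme^{-c_0m}\le1/100$, that Gaussian matrix has norm at most $3\sqrt m$ and all column norms at least $\frac34\sqrt m$~\cite{ver}. Hence $\|A\|\le4$ with probability at least $99/100$, and we condition the distribution on this event.

Then $\frac12I\preceq B\preceq\frac32I$. By Eq.~(\ref{eq:psi}), the eigenvalues of $\nabla^2\varphi=B^{-1}(B+\nabla^2\psi)B^{-1}$ lie in $[1/9,7]$. The response is
\[
y^*(x)=x+B^{-1}\nabla\psi(x),
\]
and its Jacobian is bounded and Lipschitz with universal constants.

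\textit{What a response reveals.} Let $e_\nu$ be the coordinate vector of $u_\nu$. By Eq.~(\ref{eq:mask}), $\nabla\lambda_\nu=8Be_\nu$ for $\nu\in\mathcal M$. The function $\Psi$ depends on $(z',u)$ only through these forms, and $B$ is the identity on $(t,z)$. Therefore
\begin{equation}\label{eq:cancel}
y^*(x)=x+\sigma^2\Big(\nabla_{(t,z)}\Psi+8\sum_{\nu\in\mathcal M}\frac{\partial\Psi}{\partial\lambda_\nu}\,e_\nu\Big)(x/\sigma).
\end{equation}
The matrix $B$ has cancelled, and the right-hand side is defined for all values of the keys.

Define $Y_\nu$ by truncating $\Psi$ at $\nu$ in Eq.~(\ref{eq:cancel}). Conditions (a) and (b) of Lemma~\ref{l:keys} follow from (T1) and (T2). For $\nu\in\mathcal M$, the form $\lambda_\nu$ does not involve $(t,z)$, so the derivatives in Eq.~(\ref{eq:cancel}) produce no factor $a_\nu$ after truncation. Thus (c) holds with $\mathcal E=\mathcal M$. After fewer than $\max\{N,q\lfloor m/512\rfloor\}$ queries, the rescaled output has $\omega_\varnothing\ge1$ with probability at most $1/10$. Conditioning on $\|A\|\le4$ raises this to at most $10/99$.

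\textit{The UL problem.} Let $\Pi$ be the orthogonal projector onto $\mathcal L=\{t=0,\ u=0,\ z'=z_{\rm left}\}$. Write $\Pen(\Pi\xi)$ for the penalty of the $z$-part of $\Pi\xi$. For a large universal constant $\Lambda'$, put
\[
f(x,y)=x_1-y_1+\sigma^2\Pen(\Pi x/\sigma)+\tfrac{\Lambda'}2\|x-\Pi x\|^2 .
\]
This function does not depend on the keys. We have $\ell(x)=\sigma^2F(x/\sigma)$, where
\[
F(\xi)=F_0(\xi)+\tfrac{\Lambda'}2\|\xi-\Pi\xi\|^2,\qquad F_0(\xi)=\Pen(\Pi\xi)-\partial_t\Psi(\xi).
\]
Both penalties are nonnegative and vanish at $0$, so Eq.~(\ref{eq:psi}) gives Assumption~\ref{a:obj} with universal constants.

The gradient of $F_0$ is $C$-Lipschitz, with $C$ independent of $\Lambda'$. On $\mathcal L$ we have $F_0=\Phi(z)$ and $\|(I-\Pi)\nabla F_0\|\le C$. To see the latter, note that the gradient of $\Pen(\Pi\xi)$ lies in $\mathcal L$, and that $\mathcal L^\perp$ involves only the coordinates $t,z_{\rm left},z',u$. The derivative of $\partial_t\Psi$ in $t$ vanishes on $\mathcal L$, and Lemma~\ref{l:smooth} bounds the other three.

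Suppose that $x$ is $\epsilon$-stationary. Let $\xi=x/\sigma$ and $n=\xi-\Pi\xi$, so that $\|\nabla F(\xi)\|\le1/8$. Projecting this gradient onto $\mathcal L^\perp$ and onto $\mathcal L$ gives
\[
\Lambda'\|n\|\le\tfrac18+C+C\|n\|,\qquad\|\Pi\nabla F_0(\Pi\xi)\|\le\tfrac18+C\|n\|.
\]
For large $\Lambda'$, the last bound is at most $1/4$. The parametrization $z\mapsto(0,z,z_{\rm left},0)$ of $\mathcal L$ has norm $\sqrt2$. Hence $\|\nabla\Phi\|\le\sqrt2/4<1/2$ at the $z$-part of $\Pi\xi$, and Lemma~\ref{l:large} gives $\omega_\varnothing\ge2$ there. Since $\Pi$ leaves the root block unchanged, $\omega_\varnothing\ge2$ at $\xi$ as well. Success therefore requires at least $\max\{N,q\lfloor m/512\rfloor\}=\Omega(\epsilon^{-2}+mq)$ queries.
\end{proof}

\subsection{Proofs of Theorems~\ref{t:p} and~\ref{t:bil} and Corollary~\ref{c:eq}}

The instances above can be padded to larger dimensions and rank. Add coordinates that $f$ ignores, extend $h$ by half the squared norm of the new LL coordinates, and extend $B$ by an identity block, zero rows and zero columns. The new response coordinates reveal nothing. A lower bound for a distribution over a class also bounds its worst-case response complexity.

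\begin{proof}[Proof of Theorem~\ref{t:bil}]
Lemma~\ref{l:bilup} gives the upper bounds. For the lower bounds, take $m=\lfloor r/7\rfloor$, which is at least $C_1K^2$ when $C_0$ is large. If $r<d_l$, Lemma~\ref{l:under} gives $\Omega(r\epsilon^{-2})$ with a known $B$. If $r=d_l$, Lemma~\ref{l:full} with $q=\min\{m,2^{K-1}\}$ gives $\Omega(\epsilon^{-2}+r\min\{r,\epsilon^{-2}\})$.

Both bounds are $\Omega(r)$, so it remains to prove $\Omega(d_u)$ when $d_u\ge2r$. Let $a$ be a uniform unit vector in the last $n=d_u-r+1$ coordinates. Let the first $r$ rows of $B$ be $e_1,\dots,e_{r-1},a$, and let any other rows vanish. Take $h(y)=\frac12\|y\|^2$ and $f(x,y)=\frac12\|x\|^2-y_r$. A response reveals only one inner product with $a$, and $\nabla\ell(x)=x-a$. An $\epsilon$-stationary output thus has $\langle a,x\rangle\ge\|x\|/2>0$. Counting the output as a query, Lemma~\ref{l:sphere} shows that $\Omega(n)=\Omega(d_u)$ queries are needed.
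\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:p}]
The upper bound is the better of Theorem~\ref{t:up}(1) and coordinate sweeps. For the lower bound we apply Lemma~\ref{l:full}, with $\F$ the set of couplings in its distribution.

If $p-1<C_1K^2$, take $q=0$ and $m=\lfloor d/7\rfloor$. The resulting bound $\Omega(\epsilon^{-2})$ suffices, since $p=\cO(\epsilon^{-2})$. Otherwise take
\[
m=\min\{\lfloor d/7\rfloor,\ p-1\},\qquad q=\min\{m,\ 2^{K-1},\ \lfloor(p-1)/m\rfloor\}.
\]
Then $m\ge C_1K^2$ and $mq+1\le p$. Since $p\le d^2$, we also have $mq=\Omega(\min\{p,d\epsilon^{-2}\})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:eq}]
Coordinate sweeps give $\cO(d\epsilon^{-2})$. If $\mathcal A=\nabla h$, Theorem~\ref{t:up} with $\F=\{I\}$ gives $\cO(\epsilon^{-2})$.

For the lower bound, use the unmasked $G$ with $m=\lfloor d/7\rfloor$, and let $\mathcal A(y_1,z)=(y_1-\sigma^2G(z/\sigma),z)$, padded by the identity. Since $\nabla G$ is a block of $\nabla^2\Psi$ at $t=0$, Eq.~(\ref{eq:psi}) gives $\|\nabla\mathcal A-I\|\le1/4$. The response to $x=(t,z)$ is $(t+\sigma^2G(z/\sigma),z)$. With $f=t-y_1+\sigma^2\Pen(z/\sigma)$, both the objective and the information in a response are those of Lemma~\ref{l:under}. Hence $\Omega(d\epsilon^{-2})$ responses are needed.
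\end{proof}

\end{document}
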